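# Fundamental limits of active pose-graph SLAM in free space: Michell trusses and the cost of reaching a goal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Design metrics for pose-graph SLAM rank candidate graphs, but do not say how accurate the best trajectory can be. We answer this question for a robot without a compass in obstacle-free 2D or 3D space. Its motion has bounded, worst-case relative slip. Its measurements have short range, known data association, and independent Gaussian and Langevin noise of any fixed size. It has $T$ steps to survey a fixed number of approximately known sites at distances of order $L\to\infty$. We prove that the budget needed to reach the sites is $L^{1+o(1)}$ in 2D and $L^{6/5+o(1)}$ in 3D. For every polynomial budget with a larger exponent, the minimax mean squared error of a scalar analytic shape quantity with nonzero gradient, over all adaptive policies, is $(1+o(1))M^2L^2/(\gamma T)$. Here $\gamma$ is an explicit sensor constant and $M$ is the volume of Michell's optimal truss, loaded by the gradient of the quantity. For vector quantities the formula holds within a factor of 2 in 2D and 3 in 3D. For the cross-range coordinate of a site in the frame of the anchor, $M$ is replaced by $2\log L$. The upper bounds are attained by a causal policy that builds a hierarchical truss out of loop closures.**

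***Index Terms*—Active SLAM, pose-graph SLAM, Cramér-Rao lower bound (CRLB), optimal experimental design, Michell truss**

## I. Introduction

Pose-graph SLAM estimates a set of poses from noisy relative measurements. In active SLAM the robot also decides where to go and which loops to close. Chen, Khosoussi, Huang, Zhao and Dissanayake [1] derived the Fisher information matrix (FIM) of a 2D/3D pose graph. They related its trace and determinant to node degrees and spanning trees, and proposed these graph quantities as planning objectives.

This leaves open the question that the objectives are meant to serve. With a given amount of travel and sensing, how accurately can a robot map, and what should it do?

Optimizing a FIM over graphs does not settle the question, for three reasons. First, the robot may adapt its trajectory to what it has seen. Second, it has to build its graph physically: to close a long loop it must come within sensor range of an earlier pose, although its heading drifts. Third, the CRLB comes from a linearization, whose validity at fixed noise on a growing map has to be proved.

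This paper deals with all three issues in an idealized free-space model. The answer is the volume of the lightest pin-jointed truss that carries a certain load, a quantity introduced by Michell in 1904 [2].

### A. Contributions

Let $n\in\{2,3\}$ be the dimension and put $p=2n/(n+2)$. In the model of Section III we obtain the following.

- The exact asymptotic minimax risk of active SLAM for scalar analytic shape quantities with nonzero gradient, when $T=L^{\beta+o(1)}$ and $\beta>p$. For vector quantities the risk is determined within a factor of $n$ (Theorem 1).
- A proof that $p$ is the exact exponent of the cost of reaching a goal with known coordinates, so the exponent in Theorem 1 cannot be lowered (Theorem 2).
- The exact asymptotic risk of the anchored cross-range coordinate, for the same budgets (Theorem 3).

### B. Outline

Section II reviews earlier work. Section III gives the model and the theorems. Section IV studies the Michell metric, and Section V proves the lower bounds. Section VI constructs the navigation routines, which Section VII uses to prove the upper bounds. Sections VIII and IX discuss the results. Auxiliary proofs are in the Appendix.

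### C. Notation

The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The standard basis is $\nu_1,\dots,\nu_n$, and logarithms are natural. The strain of a vector field $u$ is $S(u)=(\nabla u+\nabla u^\top)/2$. A field is *rigid* if $u(x)=c+\Omega x$ with $\Omega$ skew-symmetric. Constants may depend on every fixed parameter, but not on $L$. The symbol $\tilde O$ also hides powers of $\log L$. We often use $p/n=1-p/2$.

## II. Related work

Laplacian CRLBs are known for relative translations [3] and for rotations [4]. Khosoussi et al. [5] connected D-optimality in planar SLAM to spanning trees and gave approximation guarantees for choosing edges from a candidate set. The connection was extended to 3D in [1], and approximations for further criteria were proposed in [6]. These works concern the FIM of a given graph or family of candidates.

The lack of optimality guarantees for active SLAM is listed as an open problem in [7]; see also the survey [8]. Gusija et al. [9] treat active SLAM as a partially observed control problem and study optimal policies and their approximation. Optimal search costs are known when the agent can move exactly along straight lines [10]. We know of no published determination of the best accuracy of active SLAM as a function of map size and budget.

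Several ideas used here are classical. The analogy between maps and elastic structures appears in [11]. Elfving's theorem [12] reduces optimal design for one linear quantity to $\ell^1$ minimization, and its relation to truss design is discussed in [13]. Lemma 1 is a version of Michell's duality [2], [14], and the logarithm in Theorem 3 comes from his spiral truss. Building each bar out of smaller trusses is familiar from structural mechanics [15]. Removing bias by evaluating a function at complex arguments goes back at least to Stefanski [16].

Our contributions are the converse for adaptive policies and the construction by which a slipping robot realizes the truss at negligible cost.

## III. Active pose-graph SLAM

### A. Motion and measurements

The robot starts at the anchor $(0,I)\in\mathbb R^n\times SO(n)$. The world contains $k$ point *sites* $s_1,\dots,s_k$. Each of the $T$ steps consists of a move followed by a query.

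*1) Move:* At pose $(x,R)$ the robot commands a displacement $a$ with $|a|\le1$. Its next pose $(x',R')$ satisfies

$$|R^\top(x'-x)-a|\le\eta|a|,\qquad \|R'-R\|\le\eta|a|, \tag{1}$$

where $\eta\in(0,1/10]$ is fixed. Subject to (1), the pose is chosen by an unknown *slip rule*, which may depend on the whole past. The command $a=0$ leaves the pose unchanged.

*2) Query:* The robot names one earlier pose or one site. Let $d$ be the position of this target in the current robot frame. The query succeeds with probability $q(|d|)$ and then returns

$$\tilde d\sim\mathcal N(d,\sigma^2I),\qquad H=R^\top R_{\rm target}Z,\quad Z\sim {\rm Lang}(I,\kappa). \tag{2}$$

The Langevin density is proportional to $\exp(\kappa\operatorname{trace}Z)$, and $H$ is omitted for a site. All query randomness is independent, and $\sigma,\kappa>0$ are arbitrary known constants. Odometry is a query of the previous pose. This is the noise model of [1], with relative rotations written in the body frame as in [17].

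We take $q=\cos^2\varphi$, where $\varphi:[0,\infty)\to[0,\pi/2]$ is known and smooth, vanishes on $[0,10]$, and equals $\pi/2$ beyond some range $r_{\max}$. The number 10 only fixes the unit of length. Define

$$I(r)=\frac{q(r)}{\sigma^2}+4\varphi'(r)^2,\qquad \gamma=\max_r r^2I(r)=r_*^2I(r_*). \tag{3}$$

Here $I(r)$ is the Fisher information of one query about range, and $\gamma$ is the most information that one query can give about scale.

### B. Risk

Fix distinct nonzero points $z_1,\dots,z_k$. The robot knows that

$$|s_i-Lz_i|\le L^{p/n}\qquad(i=1,\dots,k). \tag{4}$$

For a quantity $G(s)$ let

$$\mathcal R(G)=\inf\,\sup\ \mathbb E|\hat G-G(s)|^2 .$$

The infimum is over all causal, possibly randomized, $T$-step policies and all estimators. The supremum is over sites obeying (4) and slip rules obeying (1).

### C. Main results

A *load* is a linear map $f(u)=\sum_i f_iu(y_i)\in\mathbb R^J$ on vector fields, with finitely many points $y_i$ and matrices $f_i\in\mathbb R^{J\times n}$. It is *balanced* if it vanishes on rigid fields. A *bar* $b=\{y,y'\}$ has length $|b|=|y-y'|>0$ and elongation

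$$\delta_b(u)=(u(y)-u(y'))\cdot(y-y')/|b| .$$

A *truss* for $f$ is a finite representation $f=\sum_bw_b\delta_b$ with $w_b\in\mathbb R^J$. Its *volume* is $\sum_b|w_b||b|$, and the ends of its bars are its *joints*. The *Michell metric* $M(f)$ is the infimum of these volumes.

**Theorem 1.** *Let $g:(\mathbb R^n)^k\to\mathbb R^J$ be invariant under rigid motions and real-analytic near $z=(z_1,\dots,z_k)$, with $Dg(z)\ne0$. Put $G(s)=Lg(s/L)$ and $f(u)=\sum_i\partial_ig(z)u(z_i)$. If $L\to\infty$ and $T=L^{\beta+o(1)}$ with fixed $\beta>p$, then*

$$\frac{1-o(1)}{\min(n,J)}\cdot\frac{M(f)^2L^2}{\gamma T}\ \le\ \mathcal R(G)\ \le\ (1+o(1))\frac{M(f)^2L^2}{\gamma T}. \tag{5}$$

*In particular, the two sides agree for scalar $G$.*

**Theorem 2.** *(a) If $T=L^{\beta+o(1)}$ with $\beta>p$, some policy comes within distance 2 of every site with probability $1-o(1)$, uniformly under (1) and (4).*

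*(b) Let $T=o(L^p)$, and suppose that $s_i=Lz_i$ is known exactly. For every policy there is a slip rule under which the probability of ever detecting a site is $O(\sqrt{T/L^p})$.*

**Theorem 3.** *Let $k=1$, $z_1=\nu_1$ and $G(s)=\nu_2\cdot s_1$. If $T=L^{\beta+o(1)}$ with fixed $\beta>p$, then*

$$\mathcal R(G)=(4+o(1))\frac{L^2\log^2L}{\gamma T}. \tag{6}$$

## IV. The Michell design metric

Write $f^j$ for the $j$-th component of a load $f$.

**Lemma 1.** *For balanced $f$, $M(f)$ is finite. It equals the supremum of $\sum_jf^j(u_j)$ over smooth fields $u_1,\dots,u_J$ such that*

$$\sum_j\big(\nu^\top S(u_j)(x)\,\nu\big)^2\le1\quad\text{for all $x$ and all unit $\nu$}. \tag{7}$$

*The supremum may be restricted to fields with $\nabla^2u_j$ bounded and $\|\nabla u_j(x)\|=O(\log(2+|x|))$.*

**Lemma 2.** *Let $C_r(u)=\nu_2\cdot(u(r\nu_1)-u(0))/r$. For $\Lambda>1$ the load $C_\Lambda-C_1$ is balanced, and $M(C_\Lambda-C_1)\le2\log\Lambda+C$, with $C$ independent of $\Lambda$.*

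*Proofs:* See Appendix A.

The load in Theorem 1 is balanced because $g$ is invariant. It is nonzero, so $M(f)>0$ by Lemma 1.

## V. Cramér-Rao bounds for adaptive policies

The graph is not known in advance, so we perturb space itself.

### A. Information about a deformation

Let $T\le L^{O(1)}$. Let $U_1,\dots,U_J$ be smooth fields, depending on $L$, with $U_j(0)=0$ and $\nabla U_j(0)$ symmetric. Assume that on the ball of radius $T+L\max_i|z_i|$,

$$\|\nabla U_j\|=O(\log L),\qquad\|\nabla^2U_j\|=o(1),\qquad\sum_j|S(U_j)\nu|^2\le K \tag{8}$$

for all unit $\nu$, where $K$ is a constant.

For $|\theta|\le(\log L)^{-3}$ put $U=\sum_j\theta_jU_j$. In *world $\theta$*, a robot whose commands so far sum to $\xi$ has pose

$$x=\xi+U(\xi),\qquad R=\exp\big(\operatorname{skew}\nabla U(\xi)\big), \tag{9}$$

where $\operatorname{skew}A=(A-A^\top)/2$. The sites are $s_i=Lz_i+U(Lz_i)$.

**Lemma 3.** *For large $L$, the rule (9) satisfies (1). For every policy, the FIM of the whole record satisfies $\operatorname{trace}\mathcal I(\theta)\le(\gamma K+o(1))T$, uniformly in $\theta$ and in the policy.*

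*Proof:* A target with undeformed position $\xi+h$ has offset

$$d=R^\top\big(h+U(\xi+h)-U(\xi)\big)=h+O(|\theta|\log L)\,|h| .$$

Taking $h=a$ gives the first part of (1). The bound on $\nabla^2U$ gives the second.

A query with $|h|>2r_{\max}$ fails in every world. For $|h|\le2r_{\max}$, use

$$\partial_{\theta_j}R=\operatorname{skew}\nabla U_j(\xi)+O(|\theta|\log^2L),\qquad U_j(\xi+h)-U_j(\xi)=\nabla U_j(\xi)h+o(1).$$

The skew parts cancel, so $\partial_{\theta_j}d=S(U_j)d+o(1)$. In the same way, the derivative of the relative rotation is $o(1)$. With $r=|d|$, the information of the query about $\theta_j$ is therefore

$$4\varphi'(r)^2(\partial_{\theta_j}r)^2+\frac{q(r)}{\sigma^2}|\partial_{\theta_j}d|^2+o(1)\le I(r)\,|S(U_j)d|^2+o(1).$$

The sum over $j$ is at most $\gamma K+o(1)$.

Given the random seed of the policy, $\xi$ and $h$ are functions of the past record and do not depend on $\theta$. The score is thus a sum of $T$ martingale differences, and their variances add. ∎

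### B. Lower bounds in Theorems 1 and 3

For a smooth, compactly supported prior $\pi$, the multivariate van Trees inequality [18] states

$$\int\mathbb E_\theta|\hat G-G(\theta)|^2\,\pi\ \ge\ \frac{\big(\int\sum_j\partial_{\theta_j}G_j\,\pi\big)^2}{\int\operatorname{trace}\mathcal I(\theta)\,\pi+\int|\nabla\pi|^2/\pi}. \tag{10}$$

Let $\pi$ be the normalized square of a smooth bump of width $\log L/\sqrt T$. By Lemma 3 the denominator is at most $(\gamma K+o(1))T$. The sites move by $O(L\log^2L/\sqrt T)$, so (4) holds because $\beta>p$.

*1) Theorem 1:* Take fields from Lemma 1 with $\sum_jf^j(u_j)\ge M(f)-\epsilon$. Subtract rigid fields so that $u_j(0)=0$ and $\nabla u_j(0)$ is symmetric. Set $U_j(\xi)=Lu_j(\xi/L)$.

By (7), $\|S(u_j)\|\le1$, so (8) holds with $K=J$. For orthonormal $\nu,\nu'$ and $\nu_\pm=(\nu\pm\nu')/\sqrt2$,

$$2\nu'^\top S\nu=\nu_+^\top S\nu_+-\nu_-^\top S\nu_- .$$

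Hence $\sum_j(\nu'^\top S(u_j)\nu)^2\le1$. Summing over an orthonormal basis containing $\nu$ shows that $K=n$ also works.

The numerator of (10) is at least $L^2(M(f)-\epsilon-o(1))^2$. Letting $\epsilon\to0$ gives the left side of (5).

*2) Theorem 3:* Let $\chi$ increase smoothly from 0 on $[0,1]$ to 1 on $[2,\infty)$. Put $\Omega=\nu_2\nu_1^\top-\nu_1\nu_2^\top$ and

$$\psi(r)=2\int_0^r\chi(t/\log L)\,\frac{dt}{t},\qquad U_1(\xi)=\psi(|\xi|)\,\Omega\xi .$$

Since $\Omega\xi\perp\xi$, we have $\|S(U_1)\|=\psi'(|\xi|)|\Omega\xi|/2\le1$. Also $\|\nabla^2U_1\|=O(1/\log L)$, and (8) holds with $K=1$. Finally $\partial_\theta G=L\psi(L)=(2-o(1))L\log L$, and (10) gives the lower bound in (6). ∎

### C. Proof of Theorem 2(b)

Take $U_j(\xi)=L\chi(C|\xi|/L)\nu_j$ for $j\le n$, with $C=4/\min_i|z_i|$. Use the slip rule (9), but keep the sites at $Lz_i$. Let $Q_\theta$ be the law of the record when every query of a site is forced to fail.

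The proof of Lemma 3 bounds the information of $Q_\theta$ by $O(T)$. Integrating along the segment from 0 to $\theta$ bounds the total variation distance between $Q_\theta$ and $Q_0$ by $O(|\theta|\sqrt T)$.

Let $|\theta|\le L^{-p/2}$. The true run and the forced run agree until the first detection. A detection therefore implies the event $A_\theta$ that some partial sum of commands is within $r_{\max}$ of some point $Lz_i-L\theta$.

Draw $L\theta$ uniformly from the ball of radius $L^{p/n}$, whose volume is of order $L^p$. Any fixed record belongs to $A_\theta$ with probability $O(T/L^p)$. The average of $Q_\theta(A_\theta)$ is thus $O(T/L^p+\sqrt{T/L^p})$, and some $\theta$ achieves at most the average. ∎

## VI. Navigation without a compass

Fix $\beta>p$. Let $N$ be a power of two of order $L^{(\beta-p)/20}$, and set

$$\rho=N^{-3},\qquad W(\ell)=N^9\ell^p .$$

For $\ell=O(L)$ and large $L$ we have $W(\ell)\le T/N^{10}$.

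Each accuracy claim below fails with conditional probability smaller than every power of $1/L$, uniformly over the past, the sites and the slip rule. There are polynomially many claims. The policy always halts by step $T$, and projects its output onto a ball of radius $O(L)$ containing all values of $G$. Failures thus contribute negligible risk, and we suppress them. Formally, centered error terms are set to zero after the first failure.

### A. Marks, edges and formulas

A *mark* is a past pose that the robot chooses to remember.

From within distance 3 of a mark, the robot can reach any point that is specified in the mark's frame and lies within distance 2 of it. Tolerance $\tau$ costs $\tilde O(\tau^{-2})$ steps. The robot alternates between locating itself to within $\tau/100$ by repeated queries of the mark, and stepping towards the point. By (1), the distance contracts geometrically until it is below $\tau$, and the mark stays within range 10. We say that the robot is *at* a mark when it is within $1/100$ of it.

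An *edge* $e=(i,j)$ joins a mark to a mark or site at distance at most 2. Its value is

$$\mu_e=\big(R_i^\top R_j,\ R_i^\top(x_j-x_i)\big),$$

with the first component omitted for a site. Crossing an edge between marks takes $\tilde O(1)$ steps.

By symmetry, $\mathbb EZ=c_\kappa I$ with $c_\kappa>0$. Standing at $i$ and querying both ends gives the *sample*

$$\big(c_\kappa^{-2}H_i^\top H_j,\ \ c_\kappa^{-1}H_i^\top(\tilde d_j-\tilde d_i)\big).$$

It is sub-Gaussian with mean $\mu_e$. By isotropy its law does not depend on the robot's exact pose. Hence samples of existing edges are independent, whatever the slip rule does.

**Definition.** A *formula* for a real quantity $Y$ consists of a connected edge set $\mathcal E$, a map $\Phi$ and numbers $v_e$, all known to the robot, with these properties:

- $\Phi$ is holomorphic on the complex domain $\mathcal P=\{\mu+\zeta:|\zeta_e|<\rho\text{ for all }e\in\mathcal E\}$;
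- $\Phi(\mu)=Y$;
- $\|\partial_e\Phi\|\le v_e$ on $\mathcal P$.

Its *weight* is $V=\sum_ev_e$.

On $\mathcal P$ we have $|\Phi-Y|\le V\rho$. Weights combine by the chain rule. Dot products, lengths and Gram-Schmidt orthonormalization are extended to complex arguments through the bilinear form $x^\top y$.

**Lemma 4.** *Let $1\le t\le T$ and $|\mathcal E|\le T$. Starting at a mark of $\mathcal E$, the robot can estimate $Y$ with error $\tilde O(V/\sqrt t)$ in $\tilde O(t+N^8|\mathcal E|)$ steps.*

*Proof:* See Appendix B. We call $t$ the *effort*.

### B. Links

Let $A$ and $B$ be frames determined by marks, at distance $\tilde O(\ell)$. An *$\ell$-link* from $A$ to $B$ is a formula for

$$\big(R_A^\top R_B,\ R_A^\top(x_B-x_A)/\ell\big)$$

that has weight $\tilde O(1)$ and $\tilde O(\ell)$ edges, which connect those marks. Its first component must satisfy $H^\top H=I$ throughout $\mathcal P$. For a link to a site, that component is omitted.

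An edge gives a 1-link through $H\mapsto H(H^\top H)^{-1/2}$. Links can be inverted, and an $\ell$-link is an $\ell'$-link for every $\ell'\ge\ell$.

**Lemma 5.** *Let $A_0,\dots,A_m$ be joined by consecutive $\ell$-links, with $m=\tilde O(N)$.*

*(a) The rotation and position of $A_m$ relative to $A_0$ have formulas of weights $\tilde O(m)$ and $\tilde O(m^2\ell)$. If $m=\tilde O(1)$, they form an $\ell$-link.*

*(b) If every $A_i$ is within $O(\ell)$ of the segment $A_0A_m$, then $|x_{A_m}-x_{A_0}|^2/(m\ell)^2$ has a formula of weight $\tilde O(1)$.*

*Proof:* Let $(H_i,t_i)$ be the value of link $i$ at a point of $\mathcal P$. Put

$$P_i=H_1\cdots H_i,\qquad D_i=\ell\sum_{j>i}P_{j-1}t_j,\qquad D=D_0 .$$

The $P_i$ are within $\tilde O(m\rho)=o(1)$ of their true values. The $D_i$ are within $\tilde O(m^2\rho\ell)=o(\ell)$ of theirs.

A variation of link $i$ has the form $(H_i\Omega,\dot t_i)$, with $\Omega$ complex and skew. Put $\Omega'=P_i\Omega P_i^\top$, which is also skew. Then

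$$\dot P_m=\Omega'P_m,\qquad\dot D=\ell P_{i-1}\dot t_i+\Omega'D_i .$$

Since $|D_i|=\tilde O(m\ell)$, summing over the links proves (a).

In case (b), $D_i=\lambda_iD+O(\ell)$ for some $\lambda_i\in[0,1]$, and $D^\top\Omega'D=0$. Hence

$$|D^\top\dot D|=\tilde O(m\ell^2)\,(|\dot t_i|+\|\Omega\|).$$

Summing gives weight $\tilde O(m^2\ell^2)$ for $D^\top D$. ∎

A straight chain thus loses a factor $m$ in its relative pose, but not in its length. The next lemma exploits this by recovering poses from lengths alone.

### C. Building long links

**Lemma 6.** *Let $\ell$ be a power of two with $1\le\ell=O(L)$. At a mark $A$, the robot can perform either of the following in $\tilde O(W(\ell))$ steps.*

- *GO($\ell$): Given $|a|\le\ell$, create a mark within $\ell/N$ of $x_A+R_Aa$, together with an $\ell$-link to it.*
- *FIND($\ell$): Given a mark or site within distance $\ell$, whose position in the frame of $A$ is known to within $\ell^{p/n}$, create an $\ell$-link to it.*

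*Proof:* We use induction on $\lceil\log_N\ell\rceil$. This number is bounded by a constant, so the logarithmic factors lost at each stage remain powers of $\log L$. GO(1) is the local motion of Section VI-A.

*1) GO at scales up to $\ell$ gives FIND($\ell$).* A bounded number of calls also covers a displacement $O(\ell)$ with tolerance $O(\ell/N)$. Put $\Delta=\ell^{p/n}$.

Go towards the presumed position. Estimate the resulting link from $A$ with effort $W(\ell)$, which gives position error $\tilde O(\Delta N^{-9/2})$. Go again at the scale of the remaining displacement, and repeat. Each round divides that displacement by a factor of order $N$, until it is $O(\Delta)$. After $O(1)$ rounds the target lies in a cube of half-side $O(\Delta)$ centered at the current mark.

Search this cube recursively. If a mark's cube has half-side $h>1$, split it into $2^n$ subcubes. Go to the center of each, and estimate the new link with effort $W(h)$. Give the new mark a cube of half-side $(1+O(1/N))h/2$ containing the subcube. The depth is $O(\log L)$, so the total enlargement is $1+o(1)$. Since $p\le n$, the search and its backtracking cost

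$$\sum_{2^j=O(\Delta)}2^{nj}\,\tilde O\big(W(2^{-j}\Delta)\big)=\tilde O(N^9\Delta^n)=\tilde O(W(\ell)). \tag{11}$$

At each leaf, query the target $\lceil\log^2L\rceil$ times. Accept the leaf if all queries succeed and the mean offset has length at most $1.9$. Some leaf is within $\sqrt3$ of the target and is accepted. Every accepted leaf is within distance 2, so it forms an edge with the target. The path from $A$ through this leaf consists of $O(\log L)$ links of scale $O(\ell)$, and Lemma 5(a) makes it an $\ell$-link.

*2) GO($\ell$) and FIND($\ell$) give GO($s$), where $s\ge2$ and $\ell=\max(1,s/N)$.* All marks named below are joined to $A$ by chains of $O(N)$ $\ell$-links. Apply Lemmas 4 and 5(a) with effort $W(\ell)$. In $\tilde O(W(\ell))$ steps, a point at distance $O(s)$ that is given in the frame of one such mark can be located in the frame of any other, with error

$$\tilde O\big(N^2\ell/\sqrt{W(\ell)}\big)\le\ell^{p/n}/N^2. \tag{12}$$

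Travel between two such marks costs no more than this.

The robot can therefore *walk* along a segment. It calls GO($\ell$) towards successive points spaced at most $\ell/2$ apart, and locates itself afresh before each call. Every new mark is within $2\ell/N$ of its intended point. The construction has three stages.

*a) Destination.* Walk from $A$ to $x_A+R_Aa$, and call the last mark $B$. Its error is at most $2\ell/N\le s/N$.

*b) Stations.* For $X\in\{A,B\}$ and $h=\ell,2\ell,4\ell,\dots,s$, walk from $X$ to each of the $n$ points $x_X+hR_X\nu_i$. These endpoints and $X$ form the *station* $X_h$. Its frame has origin $x_X$, and its axes come from applying Gram-Schmidt to the $n$ offsets. Order the stations as

$$A_\ell,\ A_{2\ell},\ \dots,\ A_s,\ B_s,\ \dots,\ B_{2\ell},\ B_\ell .$$

*c) Rods.* For each pair of marks in the same station or in adjacent stations, walk along the segment between them. Close the last gap with FIND($\ell$), whose hypothesis holds by (12).

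Now consider two adjacent stations of size of order $h$. By Lemma 5(b), all squared distances among their marks, divided by $h^2$, have formulas with weight $\tilde O(1)$ and $\tilde O(h)$ edges.

These distances determine, linearly, the Gram matrix of all offsets from the first station's origin. After scaling, the block belonging to the first station is $I+o(1)$. Its Cholesky factor gives the coordinates of every mark in the first frame. Gram-Schmidt then gives the second frame, whose scaled offsets are also nearly orthonormal. These operations are holomorphic with bounded derivatives on the values attained on $\mathcal P$. Adjacent stations are therefore joined by $h$-links.

The walks defining $A_\ell$ and $B_\ell$ have $O(1)$ links each. They give $\ell$-links from $A$ to $A_\ell$ and from $B_\ell$ to $B$. Altogether $A$ is joined to $B$ by $O(\log N)$ links of scale at most $s$, which form an $s$-link by Lemma 5(a).

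The station sizes form a geometric sequence, so there are $O(s/\ell)$ calls and relocations in total. Since $p\ge1$, their cost is $\tilde O((s/\ell)W(\ell))\le\tilde O(W(s))$. ∎

By (4), FIND at a scale of order $L$ applies to each site from the anchor. This proves Theorem 2(a).

## VII. Attaining the bounds

Links lose logarithmic factors. To obtain exact constants we use them only as scaffolding, and spend almost the whole budget on range measurements along the bars of a truss.

### A. Measuring one bar

**Lemma 7.** *Let the robot stand at distance $r$ from a mark, with $r$ in a small fixed neighborhood of $r_*$. From $t'$ queries, $N\le t'\le T$, it can form an estimate $r+\zeta+O(T^{-2})$. Here $\zeta$ is conditionally centered and has conditional variance at most*

$$\frac{1+O(|r-r_*|)+o(1)}{t'I(r_*)} .$$

*Proof:* See Appendix C.

**Lemma 8.** *Let two marks at distance $d$ be joined by an $O(d)$-link, where $d=O(L)$ exceeds a sufficiently large constant. Let $T/\log^2L\le t\le T$. In $t+\tilde O(T/N)$ steps the robot can form*

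$$\hat d=d+\zeta+\tilde O\big(d/\sqrt{NT}\big),$$

*where $\zeta$ is conditionally centered, with conditional variance at most $(1+O(1/d)+o(1))\,d^2/(\gamma t)$.*

*Proof:* Estimate $d$ with effort $W(d)$. Let $m$ be the integer nearest to the estimate divided by $r_*$, and call the two marks $X_0$ and $X_m$. We insert $X_1,\dots,X_{m-1}$ by bisection.

Suppose that $X_i$ and $X_j$, with $j-i\ge2$, are joined by a link of scale $\ell$ comparable to their distance. Put $h=\lfloor(i+j)/2\rfloor$. Estimate the link with effort $W(\ell)$. From $X_i$, use GO to place $X_h$ within $O(\ell/N)$ of the point dividing the segment in the ratio $(h-i):(j-h)$. Then use FIND to make a fresh link from $X_h$ to $X_j$, aiming with the composite link through $X_i$. Both new links come directly from Lemma 6, so weights do not accumulate between generations.

There are $O(\log d)$ generations, with total cost $\tilde O(W(d))$. Each changes relative lengths by $O(1/N)$. The final distances are therefore

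$$r_i=|X_{i-1}X_i|=r_*\big(1+O(1/d)+o(1)\big).$$

At the moment $X_h$ is created, the robot occupies exactly that pose. It pauses there and applies Lemma 7, with $t'=\lfloor t/m\rfloor$, to each of $X_{h-1}$ and $X_{h+1}$ that already exists. Every $r_i$ is measured once. The centered errors are martingale differences, with total variance at most

$$\big(1+O(1/d)+o(1)\big)\frac{m^2}{tI(r_*)}=\big(1+O(1/d)+o(1)\big)\frac{d^2}{\gamma t}.$$

It remains to estimate $\sum_ir_i-d$. This telescopes into a sum, over the bisections, of the terms

$$|a|+|a'-a|-|a'|,$$

where $a$ and $a'$ are the positions of $X_h$ and $X_j$ in the frame of $X_i$. The three vectors have the same direction up to $O(1/N)$, so this term has gradient $O(1/N)$ throughout $\mathcal P$. Its weight is $\tilde O(\ell/N)$.

The whole sum thus has weight $\tilde O(d/N)$ and $\tilde O(d)$ edges. Lemma 4 with effort $T/N$ estimates it within $\tilde O(d/\sqrt{NT})$. ∎

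### B. Upper bound in Theorem 1

Fix a truss for $f$ with nonzero forces $w_b$ and volume $\mathcal V\le M(f)+\epsilon$. Count every $z_i$ as a joint. Put $\alpha=\max(1/N,L^{-p/2})$.

Starting from the anchor each time, create a mark for every joint $y$. If $y=z_i$, apply FIND to the site and take the accepted leaf. Otherwise apply GO towards $Ly$. The mark has position $Y_y=Ly+O(\alpha L)$ and an $O(L)$-link from the anchor.

Write $s_i=Y_{z_i}+o_i$. The offset $o_i$ is the rotation of the leaf applied to the value of one edge, so it has a formula of weight $\tilde O(1)$.

For $b=\{y,y'\}$ let $d_b=|Y_y-Y_{y'}|$, and define

$$\Gamma(Y,o)=G(s)-\sum_bw_bd_b . \tag{13}$$

The identity $f=\sum_bw_b\delta_b$ says exactly that $\partial_Y\Gamma=0$ at $Y_y=Ly$, $o=0$. Second derivatives are $O(1/L)$. On $\mathcal P$ we therefore have $\partial_Y\Gamma=O(\alpha)$ and $\partial_o\Gamma=O(1)$.

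Thus $\Gamma$ has a formula of weight $\tilde O(\alpha L)$. With effort $\alpha T$, it is estimated in $o(T)$ steps with error $\tilde O(\sqrt\alpha\,L/\sqrt T)=o(L/\sqrt T)$.

Apply Lemma 8 to each bar, using the link through the anchor and

$$t_b=(1-\epsilon)T\,|w_b||b|/\mathcal V. \tag{14}$$

Output $\hat G=\sum_bw_b\hat d_b+\hat\Gamma$. For large $L$ the total cost is below $T$. The centered errors of different bars are uncorrelated, so

$$\mathbb E|\hat G-G|^2\le(1+o(1))\sum_b\frac{|w_b|^2L^2|b|^2}{\gamma t_b}=(1+o(1))\frac{\mathcal V^2L^2}{(1-\epsilon)\gamma T}. \tag{15}$$

Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎

### C. Upper bound in Theorem 3

Fix large constants $\Lambda$ and $\ell_0$. By Lemma 2, fix a truss for $C_\Lambda-C_1$ of volume at most $2\log\Lambda+C$, increasing $C$ if needed. Let $r_j=L\Lambda^{j-h}$ for $0\le j\le h$, with $h$ chosen so that $r_0\in[\ell_0,\Lambda\ell_0)$.

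Dilate the truss by $r_{j-1}$ and multiply its forces by $L/r_{j-1}$. The result represents $L(C_{r_j}-C_{r_{j-1}})$, and its volume is $L$ times the original volume. The union over $j$ is a truss for $LC_L-LC_{r_0}$, in physical units, of volume

$$\mathcal V\le(2+C/\log\Lambda)\,L\log L .$$

Use the anchor as the joint at 0, and FIND for the joint $L\nu_1$. Place each other joint $y$ by GO at a scale comparable to $|y|$. Both ends of a bar $b$ then have $O(|b|)$-links from the anchor and placement errors $O(\alpha|b|)$. Let

$$\Gamma=\nu_2\cdot s_1-\frac L{r_0}\,\nu_2\cdot Y_{r_0\nu_1}-\sum_bw_bd_b .$$

Its gradient in the non-anchor joints vanishes at their intended positions. On $\mathcal P$, bar $b$ changes that gradient by $O(\alpha|w_b|)$ at each end. Hence $\Gamma$ has weight $\tilde O(\alpha\mathcal V+1)=\tilde O(\alpha L)$, and it is estimated with negligible cost and error as before.

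Since $r_0$ is bounded, the walk that created $Y_{r_0\nu_1}$ has $O(1)$ edges. Compose their sample means, using $\lceil T/\log L\rceil$ samples for each. This estimates the second term of $\Gamma$ with mean squared error $O(L^2\log L/T)$, which is negligible in (6).

Measure the $O(\log L)$ bars with the allocation (14), in which each $t_b$ is of order $T/\log L$. Every bar has length at least $c_\Lambda\ell_0$ for some $c_\Lambda>0$. As in (15), the risk is at most

$$\Big(1+O\big(1/(c_\Lambda\ell_0)\big)+o(1)\Big)\frac{(2+C/\log\Lambda)^2L^2\log^2L}{(1-\epsilon)\gamma T}.$$

Let $L\to\infty$, then $\ell_0\to\infty$, and finally $\Lambda\to\infty$ and $\epsilon\to0$. ∎

## VIII. Discussion and comparison

### A. The value of a compass

For the distance between two sites, a single bar is a truss, and $u(x)=x$ certifies its optimality in Lemma 1. The optimal risk for a distance $d$ is thus $(1+o(1))d^2/(\gamma T)$.

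For this field, (9) gives $R=I$ in every world. The lower bound therefore also holds for a robot with a perfect compass. Under the budgets of Theorem 1, a compass gives no first-order improvement in measuring a distance.

### B. Comparison with Laplacian metrics

Take a straight chain of length $L$, with $T$ measurements spread evenly over its edges. The translation Laplacian block of the FIM in [1] assigns its endpoint a variance of order $L^2/T$.

Now take any anchored pose graph with $T$ edges of bounded length, contained in the strip or slab $|x_2|\le w$ with $w\ge1$. The bending field

$$U(x)=\big(-x_1x_2\,\nu_1+\tfrac12x_1^2\,\nu_2\big)/w$$

has strain at most 1 there, and bounded second derivatives. The calculation in Lemma 3, made at $\theta=0$, gives information $O(T)$. The cross-range CRLB of a pose at $L\nu_1$ is therefore at least of order $L^4/(w^2T)$, whatever the topology.

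For the straight chain, the Laplacian value is too small by a factor of at least order $L^2$. Theorem 3 shows that the best policy comes within a factor of order $\log^2L$ of that value, and no closer. This does not conflict with the determinant bounds of [1], which aggregate over all poses. It shows that planning for long-range accuracy has to take geometry into account.

## IX. Conclusion and future work

In the free-space model of Section III, reaching a distant goal costs $L^{2n/(n+2)+o(1)}$ steps. For polynomial budgets with a larger exponent, the optimal accuracy for scalar shape quantities is given exactly by Michell's truss problem.

The results are asymptotic, and the overhead of the policy has not been optimized. They assume correct data association, independent repeated measurements and the ability to stand still. The lower bounds use worst-case slip, although its relative size tends to zero. The exact constant for vector quantities remains open, as do the behavior at the critical exponent and the effect of obstacles.

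## Appendix A: Proofs of Lemmas 1 and 2

*1) A preliminary bound.* Suppose that $|\delta_b(u)|\le|b|$ for all bars. We claim that on every ball of radius $r$, the field $u$ is within $Cr$ of a rigid field.

By scaling, consider the unit ball centered at 0. Subtract a rigid field so that $u(0)=0$ and the matrix $(u(\nu_i)\cdot\nu_j)$ is symmetric. The bars $\{0,\nu_i\}$ and $\{\nu_i,\nu_j\}$ bound this matrix. The bars $\{x,0\}$ and $\{x,\nu_i\}$ then bound $u(x)\cdot x$ and $u(x)\cdot(x-\nu_i)$, and hence $u(x)$. This proves the claim.

*2) Lemma 1.* Take a finite set containing $0,\nu_1,\dots,\nu_n$ and the support of $f$. The same argument shows that a field with zero elongation on all bars of this set agrees there with a rigid field. By linear algebra, every balanced $f$ has a truss.

The elongation $\delta_b(u)$ is the integral of $\nu^\top S(u)\nu$ along $b$, where $\nu$ is the direction of $b$. So (7) implies $\sum_jf^j(u_j)\le M(f)$.

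Conversely, $M$ is a seminorm on balanced loads. By the Hahn-Banach theorem, some linear functional is bounded by $M$ and equals $M(f)$ at $f$. Extend it linearly to all loads. It then has the form $f'\mapsto\sum_jf'^j(u_j)$, for maps $u_j$ with

$$\sum_j\delta_b(u_j)^2\le|b|^2\quad\text{for all bars }b. \tag{16}$$

By the preliminary bound, each $u_j$ is locally bounded. If $x_m\to x$ and $u_j(x_m)\to v$, then (16) gives

$$|(v-u_j(x))\cdot(x-y)|\le2|x-y|^2\quad\text{for all }y.$$

Hence $v=u_j(x)$, and $u_j$ is continuous. Mollification preserves (16), which for smooth fields implies (7). It changes $\sum_jf^j(u_j)$ arbitrarily little.

On each unit ball, $u_j$ is within $C$ of a rigid field. The mollified field therefore has bounded second derivatives, and its gradient is within $O(1)$ of the gradient of that rigid field. Rigid fields fitted on nested balls with radius ratio at most 2 have gradients within $O(1)$ of each other. A chain of $O(\log(2+|x|))$ such balls connects the unit balls at 0 and at $x$. This gives the growth bound. ∎

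*3) Lemma 2.* On a rigid field, $C_r=\nu_2^\top\Omega\nu_1$ for every $r$, so the load is balanced.

Let $\|S(u)\|\le1$, and use polar coordinates $(r,\phi)$ in the plane of $\nu_1$ and $\nu_2$. Let $\omega(r)$ be the average of $u_\phi/r$ over the circle of radius $r$. Averaging the identity

$$2S_{r\phi}=r\,\partial_r(u_\phi/r)+r^{-1}\partial_\phi u_r$$

gives $|\omega'(r)|\le2/r$. The functionals $\omega(r)$ and $C_r$ agree on rigid fields, so the preliminary bound gives $|\omega(r)-C_r(u)|=O(1)$. Thus $C_\Lambda(u)-C_1(u)\le2\log\Lambda+C$, and Lemma 1 finishes the proof. ∎

## Appendix B: Proof of Lemma 4

Choose a constant integer $Q$ with $N^Q\ge T$. By Newton's identities, there are $c_1,\dots,c_Q\in\mathbb C$ with

$$\sum_ic_i=1,\qquad\sum_ic_i^j=0\quad(2\le j\le Q).$$

Traverse $\mathcal E$. For each edge, form $Q$ independent means $X_{e,i}$, each from $m_e=N^8+\lceil tv_e/V\rceil$ samples. This has the stated cost. Put $X_e=\sum_ic_iX_{e,i}$, and output $\operatorname{Re}\Phi(X)$.

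Let $\zeta=X-\mu$. The cumulants of order $j$ of $\zeta_e$ are $\sum_ic_i^j$ times those of $X_{e,1}-\mu_e$. They vanish for $1\le j\le Q$. Hence every monomial in the coordinates of $\zeta$ of degree between 1 and $Q$ has mean zero.

Set $a_e=\log L/\sqrt{m_e}$ and $\zeta'_e=\zeta_e\mathbf 1\{|\zeta_e|\le a_e\}$. By sub-Gaussianity, $\zeta'=\zeta$ except with probability $\exp(-c\log^2L)$. Also $a_e\le\rho/\sqrt N$.

Apply Cauchy's estimate to $\lambda\mapsto\Phi(\mu+\lambda\zeta')-Y$ on the disc $|\lambda|<\sqrt N$. At $\lambda=1$, the Taylor remainder after degree $Q$ is $O(V\rho N^{-(Q+1)/2})=O(V/\sqrt t)$.

The Taylor polynomial of $\Phi-Y$ of degree $Q$ has $L^{O(1)}$ coefficients, each of size at most $VL^{O(1)}$. Truncation changes each of the corresponding moments by less than every power of $1/L$. Therefore

$$|\mathbb E\Phi(\mu+\zeta')-Y|=O(V/\sqrt t).$$

McDiarmid's inequality [19] states that a real function of independent variables, with bounded differences $b_e$, deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_eb_e^2)$. Here we may take $b_e=2v_ea_e$, and

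$$\sum_eb_e^2\le4V^2\log^2L/t .$$

Apply the inequality to each real coordinate, with $x=V\log^2L/\sqrt t$. ∎

## Appendix C: Proof of Lemma 7

Record a query as $(1,\tilde d)$ on success and $(0,0)$ on failure. Its mean is $y=(y_0,y_1)=(q(r),q(r)d)$. Let $\Sigma$ be its covariance. Put

$$\Psi(y)=\lambda\frac{|y_1|}{y_0}+(1-\lambda)\,q^{-1}(y_0),\qquad\lambda=\frac{q(r_*)}{\sigma^2I(r_*)} .$$

We have $q(r_*)>0$, because $q(r)=0$ forces $I(r)=0$. If $\varphi'(r_*)=0$, then $\lambda=1$ and the second term is omitted. Otherwise $q'(r_*)\ne0$, and $q^{-1}$ is the smooth local inverse. In both cases $\Psi(y)=r$.

The linearizations of $|y_1|/y_0$ and $q^{-1}(y_0)$ are uncorrelated. Their variances are $\sigma^2/q$ and $1/(4\varphi'^2)$, respectively. Hence

$$\nabla\Psi^\top\Sigma\,\nabla\Psi=\frac{1+O(|r-r_*|)}{I(r_*)} .$$

Use $\lceil t'/\log L\rceil$ queries to estimate $y$ within $\tilde O(t'^{-1/2})$. Let $P$ be the Taylor polynomial of $\Psi$ at this estimate. Since $t'\ge N$, a sufficiently large constant degree gives $P(y)=r+O(T^{-2})$ and $\nabla P(y)=\nabla\Psi(y)+o(1)$.

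Estimate $P(y)$ by its unbiased U-statistic from the remaining $t''=(1-o(1))t'$ queries. By Hoeffding's variance formula [20], its conditional variance is

$$\nabla P(y)^\top\Sigma\,\nabla P(y)/t''+O(t''^{-2}),$$

which is the stated bound. ∎
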